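# A RANDOMIZED TRANSPOSE-FREE INEXACT NEWTON METHOD FOR NCP: POLYLOGARITHMICALLY MANY PRODUCTS UNDER MAXIMUM-NORM CONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products $Vv$ are needed to solve an $n\times n$ system $Vs=b$ with forcing term $t$ when products with $V^\top$ are unavailable. If the $\ell_p$ condition number of $V$ is at most $K$, a randomized solver needs $O(K^2n^{2/p^*}\ln^3n+\ln(1/t))$ products, where $p^*=\max\{p,p/(p-1)\}$. The exponent of $n$ is optimal for every $p$. For bounded $K$ in the maximum norm the count is polylogarithmic in $n$, whereas deterministic solvers need at least order $\sqrt n$ products already for $K=9$.

As an application we obtain a superlinearly convergent Jacobian smoothing method for complementarity problems given by a Lipschitz uniform P-function with Lipschitz Jacobian. Its number of evaluations and Jacobian-vector products is polynomial in the maximum-norm constants of the problem and in $\ln n$. With unpreconditioned GMRES as the inner solver, no forcing terms bounded away from one give such a bound. All results assume exact arithmetic.

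*AMS Mathematics Subject Classification (2020):* 65H10; 90C33; 65F10; 68Q17

*Key words and phrases:* Nonlinear complementarity problems, inexact Newton method, forcing terms, transpose-free methods, matrix-vector complexity

## 1. Introduction

Large nonlinear complementarity problems (NCP) are commonly rewritten as semismooth equations and solved by inexact Newton methods. In Jacobian smoothing methods (see Chen et al. [5], Kanzow, Pieper [21]) the linear systems combine a smoothed Jacobian with the unsmoothed residual. Krejić, Rapajić [22] gave an inexact version for uniform P-functions. Unlike methods that use the gradient of a merit function, such as that of Facchinei, Kanzow [13], it does not need the transposed Jacobian. This matters when the function is given by a program that can only be differentiated along a direction.

The work of such a method is regulated by its forcing terms. The rules of Eisenstat, Walker [12] and An et al. [1] try to avoid inner iterations that bring no progress. Rapajić [26] combined the method of [22] with the rule of [1] and tested it with GMRES. In those tests many failures were attributed to forcing terms that the inner solver could not meet. The convergence theory, however, takes the inner solver for granted. This leaves a basic question: how many Jacobian-vector products does it take to meet a forcing condition without the transpose?

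In the Euclidean norm the answer is discouraging. Dereziński et al. [10] proved that every transpose-free algorithm, even a randomized one, needs $n/2$ products to halve the residual for some orthogonal matrix. Known positive results use more than a condition number. They assume sparsity (Curtis et al. [7]), a known small basis for the matrix or its inverse (Chiu, Demanet [6]), or a sector free of eigenvalues (Chen et al. [4]).

In this paper we show that the Euclidean norm is exceptional. In every other $\ell_p$ norm, a bounded condition number alone allows a sublinear number of products. Up to logarithmic factors the worst-case number is $n^{2/p^*}$. For $p=1$ and $p=\infty$ it is polylogarithmic, with no assumption on sparsity, symmetry or eigenvalues. For $p=\infty$ we also show that randomization is indispensable. The forcing term enters our bound only through the additive term $2\log_2(1/t)$, so oversolving costs very few products.

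The maximum norm is the natural one for uniform P-functions. For those with bounded Lipschitz Jacobian we obtain a Jacobian smoothing method whose total number of evaluations and products is polynomial in $\ln n$ and in the constants of the problem. We also construct linear complementarity problems with condition number $O(\ln^6n)$ on which unpreconditioned GMRES needs at least order $\sqrt n/\ln^2n$ iterations to meet any fixed forcing term. On these problems the new method uses exponentially fewer products.

The solver is assembled from known ideas:

- Fitting corrections to test vectors, and composing corrections trained on the errors that earlier ones leave, comes from adaptive multigrid (Brandt et al. [3], D'Ambra, Vassilevski [8]).
- Greedy sparse approximate inverses appear in Grote, Huckle [18], and an inverse is fitted from forward products in [6].
- The analysis uses the greedy approximation rate of DeVore, Temlyakov [11] and a union bound from compressed sensing (Baraniuk et al. [2]).

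Our contribution is to show that a combination of these ideas contracts the error under a condition number bound alone, with the optimal power of $n$.

Section 2 collects notation and auxiliary results. Section 3 contains the two algorithms and their analysis, and Section 4 the lower bounds.

## 2. Preliminaries

Throughout, $n\ge2$. For continuously differentiable $F:R^n\to R^n$, the NCP asks for $x$ with
$$x\ge0,\quad F(x)\ge0,\quad x^\top F(x)=0.$$
Following Fischer [15] and Kanzow [20], for $\mu\ge0$ we put
$$\phi_\mu(a,b)=\sqrt{a^2+b^2+2\mu}-a-b,\qquad (\Phi_\mu(x))_i=\phi_\mu(x_i,F_i(x)).$$
The NCP is equivalent to $\Phi(x)=0$, where $\Phi=\Phi_0$.

We write $\|\cdot\|_p$ for the $\ell_p$ norm and its operator norm, and $\mathrm{cond}_p(V)=\|V\|_p\|V^{-1}\|_p$. **A norm without a subscript is the maximum norm.** We put $p^*=\max\{p,p/(p-1)\}$, with $p^*=\infty$ for $p\in\{1,\infty\}$. For a matrix $Z$, its $i$th row is $Z_i$, the matrix of absolute values of its entries is $|Z|$, and
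$$\sigma(Z)=(\|Z_1\|_2,\ldots,\|Z_n\|_2)^\top.$$
Inequalities between vectors are componentwise. A Gaussian matrix has independent standard normal entries. A *transpose-free solver* is given $b$ and learns about $V$ only through products $Vv$, for vectors $v$ that it may choose adaptively.

**Definition 2.1.** *The class $\mathcal P(\kappa,H)$ consists of the functions $F$ such that, for all $x,y\in R^n$,*
$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\kappa^{-1}\|x-y\|^2,\tag{2.1}$$
$$\|F'(x)\|\le1,\qquad\|F'(x)-F'(y)\|\le H\|x-y\|.$$

Every uniform P-function with bounded Lipschitz Jacobian belongs to such a class after multiplication by a positive constant, which does not change the NCP. The modulus in (2.1) is measured in the maximum norm, as in Mathias, Pang [23]. In the Euclidean norm even the identity would have $\kappa=n$. Necessarily $\kappa\ge1$, and the NCP has a unique solution $x^*$ (see Moré [24]).

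**Lemma 2.1.** *Let $F\in\mathcal P(\kappa,H)$, $\mu\ge0$ and $\nu=\sqrt{2\mu}$. Then $\|\Phi_\mu(x)-\Phi(x)\|\le\nu$ and*
$$\frac1{2\kappa}\|x-y\|\le\|\Phi_\mu(x)-\Phi_\mu(y)\|\le4\|x-y\|.\tag{2.2}$$
*If $\mu>0$, then $\|\Phi_\mu'(x)\|\le4$, $\|\Phi_\mu'(x)^{-1}\|\le2\kappa$ and*
$$\|\Phi_\mu(x+s)-\Phi_\mu(x)-\Phi'_\mu(x)s\|\le(H+1/\nu)\|s\|^2.\tag{2.3}$$

*Proof.* The first estimate is immediate. For $\mu>0$ the mean value theorem gives
$$(\Phi_\mu(x)-\Phi_\mu(y))_i=-a_i(x_i-y_i)-b_i(F_i(x)-F_i(y)),$$
with $a_i,b_i\in[0,2]$ and $a_i+b_i\ge2-\sqrt2>1/2$. Both differences on the right have modulus at most $\|x-y\|$. At an index attaining the maximum in (2.1) they therefore have the same sign and modulus at least $\|x-y\|/\kappa$. This proves (2.2) for $\mu>0$, and the case $\mu=0$ follows by continuity. Differentiating (2.2) gives the bounds on $\Phi'_\mu$.

Replacing $F(x+s)$ by $F(x)+F'(x)s$ changes $\Phi_\mu(x+s)$ by at most $H\|s\|^2$. The Hessian of $\phi_\mu$ has spectral norm at most $1/\nu$, so the remaining Taylor error is at most $\|s\|^2/\nu$. □

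**Lemma 2.2.** *For $B,Z\in R^{n,n}$ and $1\le p\le\infty$,*
$$\big\||B|\big\|_p\le n^{1/p^*}\|B\|_p,\qquad\|\sigma(BZ)\|_p\le\|B\|_p\|\sigma(Z)\|_p.$$

*Proof.* Both facts are classical. Let $p'$ be the conjugate exponent. Since $\|B_i\|_{p'}\le\|B\|_p$, every component of $|B|x$ has modulus at most $\|B\|_p\|x\|_p$. Hence $\big\||B|\big\|_p\le n^{1/p}\|B\|_p$. Applying this to $B^\top$ and $p'$ gives the factor $n^{1/p'}$ as well.

For $p<\infty$ and a Gaussian vector $g$ we have $\mathbb E\|Zg\|_p^p=\mathbb E|g_1|^p\,\|\sigma(Z)\|_p^p$. The second inequality follows by taking expectations in $\|BZg\|_p^p\le\|B\|_p^p\|Zg\|_p^p$. For $p=\infty$ it is the triangle inequality. □

The *orthogonal greedy procedure* approximates a vector $z$ by $d$ of the vectors $y_1,\ldots,y_n$. It starts from $r_0=z$. For $a=0,\ldots,d-1$ it stops if $r_a=0$. Otherwise it selects a nonzero $y_l$ that maximizes $|\langle r_a,y_l\rangle|/\|y_l\|_2$, and defines $r_{a+1}$ as $z$ minus its orthogonal projection onto the span of all vectors selected so far. It returns the coefficients $c\in R^n$ of the last projection, at most $d$ of which are nonzero.

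**Lemma 2.3.** [11] *If $z=\sum_lw_ly_l$, then*
$$\Big\|z-\sum_lc_ly_l\Big\|_2\le\frac1{\sqrt d}\sum_l|w_l|\,\|y_l\|_2.$$

*Proof.* Denote the last sum by $W$, and assume that no residual vanishes. We have
$$\|r_a\|_2^2=\langle r_a,z\rangle\le W\max_l\frac{|\langle r_a,y_l\rangle|}{\|y_l\|_2},$$
so $\|r_{a+1}\|_2^2\le\|r_a\|_2^2-\|r_a\|_2^4/W^2$. Hence $\|r_{a+1}\|_2^{-2}\ge\|r_a\|_2^{-2}+W^{-2}$, and the claim follows by summation. □

The next lemma is the standard estimate for the extreme singular values of a Gaussian matrix, with deviation $\sqrt m/4$.

**Lemma 2.4.** [9, Theorem II.13] *Let $G$ be a Gaussian matrix with $m$ columns and let $\mathcal S$ be a fixed space of row vectors with $\dim\mathcal S\le m/16$. With probability at least $1-2e^{-m/32}$,*
$$\tfrac12\sqrt m\,\|z\|_2\le\|zG\|_2\le\tfrac32\sqrt m\,\|z\|_2\quad\text{for all }z\in\mathcal S.\tag{2.4}$$

**Lemma 2.5.** [10, Theorem 1.2] *Let $N$ exceed a universal constant. Suppose that a randomized transpose-free solver achieves $\|Us-b\|_2\le\frac12\|b\|_2$ with probability at least $2/3$, for every orthogonal $U\in R^{N,N}$ and every $b$. Then it uses at least $N/2$ products in the worst case.*

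## 3. The algorithms and convergence results

The linear solver builds sparse matrices $P_1,\ldots,P_L$. Each is fitted to random samples of the error that its predecessors leave behind. The error operators
$$Z^0=I,\qquad Z^j=(I-P_jV)Z^{j-1}$$
are never formed. Applying $Z^j$ to a vector takes $j$ products with $V$.

**Algorithm RGS: Randomized Greedy Solver**

**S0:** Given $b$, $p\in[1,\infty]$, $K\ge1$ and $t,\delta\in(0,1)$, set
$$L=\lceil2\log_2n\rceil,\quad d=\lceil36K^2n^{2/p^*}\rceil,\quad m=\big\lceil32\big((d+1)\ln n+\ln(2L/\delta)\big)\big\rceil$$
and $j=1$.

**S1:** Draw a new Gaussian matrix $G\in R^{n,m}$. Compute $X=Z^{j-1}G$ and $Y=VX$.

**S2:** For each $i$, approximate $X_i$ by $d$ of the rows $Y_1,\ldots,Y_n$ with the orthogonal greedy procedure. Take the coefficients as the $i$th row of $P_j$.

**S3:** If $j<L$, increase $j$ by one and go to S1.

**S4:** Set $s=0$. Perform $\ell=\lceil2\log_2(K/t)/L\rceil$ times the sweep
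$$s:=s+P_j(b-Vs),\qquad j=1,\ldots,L,$$
and return $s$.

**Theorem 3.1.** *Let $V\in R^{n,n}$ be nonsingular with $\mathrm{cond}_p(V)\le K$. With probability at least $1-\delta$, steps S0-S3 produce matrices such that, for all $b\in R^n$ and all $t\in(0,1)$, step S4 returns $s$ with*
$$\|Vs-b\|_p\le t\|b\|_p.\tag{3.1}$$
*Steps S0-S3 use*
$$O\big((K^2n^{2/p^*}\ln n+\ln(1/\delta))\ln^2n\big)$$
*products with $V$, with an absolute implied constant. Step S4 uses at most $L+2\log_2(K/t)$ products.*

*Proof.* Stage $j$ uses $jm$ products and step S4 uses $L\ell$, which gives the counts.

Fix $j$ and condition on the earlier stages. Then $Z=Z^{j-1}$ and $A=VZ$ are fixed, while $G$ is independent of them. Consider the spaces
$$\mathrm{span}\{Z_i,A_{l_1},\ldots,A_{l_d}\},\qquad i,l_1,\ldots,l_d\in\{1,\ldots,n\}.$$
There are at most $n^{d+1}$ of them, each of dimension at most $d+1\le m/16$. By Lemma 2.4, inequality (2.4) holds on all of them, except with probability at most $2n^{d+1}e^{-m/32}\le\delta/L$. Assume that it does.

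Since $X=V^{-1}Y$, Lemma 2.3 applies to $z=X_i$ with $w_l=(V^{-1})_{il}$. Together with $Y_l=A_lG$ and the upper bound in (2.4), it gives
$$\|(X-P_jY)_i\|_2\le\frac{3\sqrt m}{2\sqrt d}\sum_l|(V^{-1})_{il}|\,\|A_l\|_2.$$

Whichever rows the greedy procedure selects, the row $Z^j_i=(Z-P_jA)_i$ lies in one of the spaces above. Moreover $Z_i^jG=(X-P_jY)_i$. The lower bound in (2.4) therefore yields
$$\sigma(Z^j)\le\frac3{\sqrt d}\,|V^{-1}|\,\sigma(VZ^{j-1}).\tag{3.2}$$
By Lemma 2.2 and the choice of $d$,
$$\|\sigma(Z^j)\|_p\le\frac{3Kn^{1/p^*}}{\sqrt d}\|\sigma(Z^{j-1})\|_p\le\frac12\|\sigma(Z^{j-1})\|_p.$$

With probability at least $1-\delta$ this holds at all $L$ stages, and then $\|\sigma(Z^L)\|_p\le2^{-L}n^{1/p}$. For any $x$, the Cauchy-Schwarz inequality and $\|x\|_2\le n^{1-1/p}\|x\|_p$ give
$$\|Z^Lx\|_p\le\|\sigma(Z^L)\|_p\|x\|_2\le n2^{-L}\|x\|_p\le2^{-L/2}\|x\|_p.$$
Each sweep multiplies $s-V^{-1}b$ by $Z^L$. After $\ell$ sweeps we obtain
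$$\|Vs-b\|_p\le K2^{-L\ell/2}\|b\|_p\le t\|b\|_p.\qquad\square$$

Replacing $t$ by $t/\sqrt n$ gives the forcing condition in the Euclidean norm, for $O(\ln n)$ further products.

Apart from the products, steps S0-S3 take $O(Ldmn^2)$ arithmetic operations and store $O(n(m+Ld))$ numbers. For $p=\infty$ and fixed $K$ and $\delta$, these are $O(n^2\ln^2n)$ operations and $O(n\ln n)$ numbers.

We now turn to the NCP with $F\in\mathcal P(\kappa,H)$, where $\kappa$ and $H$ are known. Every step is computed from the mixed Newton equation
$$\Phi'_\mu(x^k)s=-\Phi(x^k)+\bar r,\qquad\|\bar r\|\le t\|\Phi(x^k)\|.\tag{3.3}$$
The matrix has the form $D_a+D_bF'(x^k)$, with diagonal matrices determined by $x^k$, $F(x^k)$ and $\mu$. A product with it therefore costs one product $F'(x^k)v$. By Lemma 2.1 its maximum-norm condition number is at most $8\kappa$.

The $j$th system (3.3) met during the run is passed to Algorithm RGS with
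$$p=\infty,\qquad K=8\kappa,\qquad t=\frac1{8j},\qquad\text{failure probability }\frac{\delta}{2j^2}.\tag{3.4}$$

**Algorithm JSRG: Jacobian Smoothing with the Randomized Greedy Solver**

**S0:** Choose $x^0\in R^n$ and $\delta\in(0,1)$. Set $k=0$.

**S1:** Set $\beta=\|\Phi(x^k)\|$. If $\beta=0$, STOP.

**S2:** Compute $s$ from (3.3) with $\sqrt{2\mu}=\beta^2$. If $\|\Phi(x^k+s)\|\le\beta/2$, set $x^{k+1}=x^k+s$, increase $k$ by one and go to S1.

**S3:** Set $\sqrt{2\mu}=\beta/16$ and $\alpha=1/(50\kappa^2(16+H\beta))$.

**S4:** Compute $s$ from (3.3), set $x^{k+1}=x^k+\alpha s$ and increase $k$ by one. If $\|\Phi(x^k)\|\le\beta/2$, go to S1. Otherwise repeat S4.

**Theorem 3.2.** *Let $F\in\mathcal P(\kappa,H)$, $x^0\in R^n$ and $\beta_0=\|\Phi(x^0)\|$. With probability at least $1-\delta$, Algorithm JSRG either stops at $x^*$ or converges to it q-superlinearly, and the following holds for every $0<\varepsilon\le\beta_0/2$. An iterate with $\|\Phi(x^k)\|\le\varepsilon$ and $\|x^k-x^*\|\le2\kappa\varepsilon$ is found after at most*
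$$J=O\big(\kappa^2(H\beta_0+\ln(\beta_0/\varepsilon))\big)$$
*linear systems and evaluations of $F$, and*
$$O\big(J(\kappa^2\ln n+\ln(J/\delta))\ln^2n\big)$$
*products $F'(x)v$. The implied constants are absolute, and strict complementarity is not required.*

*Proof.* Each call of Algorithm RGS uses new random matrices, and $\sum_j\delta/(2j^2)<\delta$. Hence all calls satisfy (3.3) with probability at least $1-\delta$. Assume that they do.

Call the work between two visits to S1 a phase, and consider a phase that reaches S4. Put $\nu=\beta/16$ and $\psi_k=\|\Phi_\mu(x^k)\|$. Initially $\psi_k\le17\beta/16$. Suppose that this bound holds at $x^k$ and that the phase has not ended. Then $\|\Phi(x^k)\|>\beta/2$, so Lemma 2.1 gives
$$\psi_k>7\nu,\qquad\|\Phi(x^k)\|\le\tfrac87\psi_k,\qquad\|s\|\le2\kappa\cdot\tfrac98\|\Phi(x^k)\|\le3\kappa\psi_k.$$
By (2.3) and (3.3),
$$\begin{aligned}\psi_{k+1}&\le(1-\alpha)\psi_k+\alpha\nu+\tfrac\alpha8\|\Phi(x^k)\|+9\alpha^2\kappa^2(H+16/\beta)\psi_k^2\\&\le\big(1-\tfrac57\alpha+10\alpha^2\kappa^2(16+H\beta)\big)\psi_k\le(1-\alpha/2)\psi_k.\end{aligned}$$
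Thus the bound $\psi_k\le17\beta/16$ persists. Since $\psi_k>7\beta/16$ until the phase ends and $\ln(17/7)<1$, step S4 is executed at most $2/\alpha+1$ times.

A phase therefore solves at most $100\kappa^2(16+H\beta)+2$ systems, each followed by one evaluation of $F$, and it at least halves $\beta$. Summing over at most $\lceil\log_2(\beta_0/\varepsilon)\rceil$ phases gives the bound on $J$. The number of products follows from Theorem 3.1 and (3.4), and the error bound from (2.2).

It remains to prove superlinear convergence when the algorithm does not stop. The iterates $x$ at which phases begin tend to $x^*$. For such an $x$ let $e=x-x^*$, and take $\nu=\sqrt{2\mu}=\beta^2\le16\|e\|^2$ as in S2. Fix $i$, and put $z=(x_i,F_i(x))$ and $z^*=(x_i^*,F_i(x^*))$. Since $F'$ is Lipschitz,
$$(\Phi(x)-\Phi'_\mu(x)e)_i=\phi_0(z)-\nabla\phi_\mu(z)^\top(z-z^*)+O(\|e\|^2).$$

If $z^*\ne0$, then $\phi_\mu(z)$ is smooth in $(z,\nu)$ near $(z^*,0)$ and $\phi_0(z^*)=0$, so the right side is $O(\|e\|^2+\nu)$. If $z^*=0$, then
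$$\phi_0(z)-\nabla\phi_\mu(z)^\top z=\|z\|_2-\frac{\|z\|_2^2}{\sqrt{\|z\|_2^2+\nu^2}}\in[0,\nu].$$
In both cases the component is $O(\|e\|^2)$. The forcing terms tend to zero, so the step in S2 satisfies
$$\|x+s-x^*\|\le2\kappa\big(\|\Phi'_\mu(x)e-\Phi(x)\|+4t\|e\|\big)=o(\|e\|).$$
By (2.2), $\|\Phi(x+s)\|=o(\beta)$. Hence every sufficiently late phase ends in S2, and the convergence is q-superlinear. □

For affine $F$ we have $H=0$ and $F'(x)v=F(x+v)-F(x)$. In that case the method uses function values only.

## 4. Lower bounds

We first show that GMRES cannot replace Algorithm RGS in Theorem 3.2.

Let $q\ge3$ be an integer and $n=q^2$. Let $S_1,S_2\in R^{n,n}$ be the cyclic shifts in the two directions of the periodic $q\times q$ grid. Put
$$\eta=\frac1{4\ln q},\qquad\gamma=\sqrt{1-\eta^2},\qquad\lambda=\frac{1+\gamma}{1-\gamma}\le16\ln^2n,$$
$$M=(I-\gamma S_1)(I-\gamma S_2)^{-1}.$$
Matrices of this form arise when discounted control problems and games are written as complementarity problems (see Hansen, Ibsen-Jensen [19]).

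The matrix $M$ is normal. Its eigenvectors are the orthonormal Fourier vectors $u_\omega$, with eigenvalues
$$\zeta_\omega=\frac{1-\gamma\omega_1}{1-\gamma\omega_2},\qquad\omega_1^q=\omega_2^q=1.$$
These surround the origin except for a narrow channel. The effect of such a gap on general matrices is analyzed in [4]. We need an explicit estimate for this particular P-matrix.

**Lemma 4.1.** *Every polynomial $\chi$ of degree at most $N$ with $\chi(0)=1$ satisfies*
$$\max_\omega|\chi(\zeta_\omega)|\ge1-\frac{53N\ln^2n}{\sqrt n}.$$

*Proof.* We may assume that the right side is positive. Let
$$f(\omega_1,\omega_2)=\chi\Big(\frac{1-\gamma\omega_1}{1-\gamma\omega_2}\Big),\qquad A=\max_{|\omega_1|=|\omega_2|=1}|f|.$$
By the maximum principle, $|f|\le A$ whenever $|\omega_1|,|\omega_2|\le1$. Equivalently, $|\chi|\le A$ on
$$\Omega=\{\zeta:\ |1-\zeta|\le\gamma(1+|\zeta|)\}.$$
This set contains the disc $|\zeta-1|\le\gamma$, and $\gamma>0.97$. The growth bound for a polynomial outside a disc gives
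$$|\chi(\zeta)|\le A\big((1+e)/\gamma\big)^N\le Ae^{2N},\qquad|\zeta|\le e.$$

Write $\zeta=-e^{u+iv}$ and put $h=4\eta=1/\ln q$. For $|u|\le1$ and $h\le|v|\le\pi$,
$$1-\frac{|1-\zeta|^2}{(1+|\zeta|)^2}=\frac{\sin^2(v/2)}{\cosh^2(u/2)}\ge\frac{h^2}{\pi^2\cosh^2(1/2)}\ge\eta^2,$$
so these points lie in $\Omega$.

On the rectangle $|u|\le1$, $|v|\le h$, the function $\ln(|\chi(\zeta)|/A)$ is subharmonic. It is at most $0$ for $|v|=h$ and at most $2N$ for $|u|=1$. Since $\cos1>1/2$, it is bounded above by the harmonic function
$$4N\,\frac{\cosh(u/h)\cos(v/h)}{\cosh(1/h)},$$
which is at most $8N/q$ for $u=0$. Thus $|\chi|\le Ae^{8N/q}$ on the whole unit circle. As $\chi(0)=1$, we obtain $A\ge1-8N/q$.

It remains to pass to the grid. The function $f$ is a polynomial of degree at most $N$ in $\omega_1$. It is also such a polynomial in $B=(\omega_2-\gamma)/(1-\gamma\omega_2)$, because $(1-\gamma\omega_2)^{-1}=(1+\gamma B)/(1-\gamma^2)$. The map $B$ takes the unit circle onto itself, and $|B'|\le\lambda$ there.

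By Bernstein's inequality, the derivatives of $f$ with respect to $\arg\omega_1$ and $\arg\omega_2$ are bounded by $NA$ and $\lambda NA$. Each argument is within $\pi/q$ of a grid value, so
$$\max_\omega|\chi(\zeta_\omega)|\ge A\Big(1-\frac{\pi(1+\lambda)N}q\Big)\ge1-\frac{(8+\pi+\pi\lambda)N}q.$$
Finally, $8+\pi+\pi\lambda\le53\ln^2n$ for $n\ge9$. □

**Theorem 4.1.** *Let $x^*=(1,\ldots,1)^\top$ and $F(x)=M(x-x^*)/\lambda$. Then $F\in\mathcal P(\kappa,0)$ with $\kappa\le(4\ln n)^6$, and $x^*$ is a nondegenerate solution of the NCP.*

*For every $t\in(0,1)$ there are points $x^0\ne x^*$, arbitrarily close to $x^*$, with the following property. Let $b=-\Phi(x^0)$, $0<\mu\le\|b\|_2^2$ and $V=\Phi'_\mu(x^0)$. If some $s\in\mathrm{span}\{b,Vb,\ldots,V^{N-1}b\}$ satisfies $\|Vs-b\|_2\le t\|b\|_2$, then*
$$N\ge\frac{(1-t)\sqrt n}{53\ln^2n}.\tag{4.1}$$

*Proof.* Clearly $\|M\|\le\lambda$. Write any $x$ as $(I-\gamma S_2)u$, so that $Mx=(I-\gamma S_1)u$. At an index with $|u_i|=\|u\|$,
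$$x_i(Mx)_i\ge(1-\gamma)^2\|u\|^2\ge\lambda^{-2}\|x\|^2.$$
Hence we may take $\kappa=\lambda^3$. Also $x^*>0$ and $F(x^*)=0$.

Let $N$ be the largest integer violating (4.1). We may assume $N\ge1$. Let $\vartheta>t$ be the right side in Lemma 4.1, and call a real polynomial $\chi$ admissible if $\deg\chi\le N$ and $\chi(0)=1$.

We pass to a single vector by the usual argument for normal matrices (see Greenbaum, Gurvits [17]). The sum $\sum_\omega w_\omega|\chi(\zeta_\omega)|^2$ is convex in $\chi$ and linear in the probability vector $w$. By the minimax theorem, some $w$ makes it at least $\vartheta^2$ for all admissible $\chi$. Averaging over complex conjugation, we may assume $w_\omega=w_{\bar\omega}$. Then $r=\sum_\omega\sqrt{w_\omega}\,u_\omega$ is a real unit vector, and
$$\|\chi(M)r\|_2\ge\vartheta\quad\text{for all admissible }\chi.$$

In other words, the Euclidean distance from $r$ to the span of $Mr,\ldots,M^Nr$ is at least $\vartheta$. These $N$ vectors are independent, since a dependence, divided by its lowest term, would give an admissible $\chi$ with $\chi(M)r=0$. The distance is therefore continuous under small changes of $M$ and $r$.

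Take $x^0=x^*+\tau\lambda M^{-1}r$, so that $F(x^0)=\tau r$. As $\tau\to0$, we have $b/\tau\to r$ and $-\lambda V\to M$, uniformly for $0<\mu\le\|b\|_2^2$. For small $\tau>0$, the distance from $b$ to the span of $Vb,\ldots,V^Nb$ thus exceeds $t\|b\|_2$. □

The method of [22, 26] starts with $\mu_0\le\|\Phi(x^0)\|_2^2$ and keeps all forcing terms below a fixed $t<1$. With unpreconditioned GMRES started from zero, restarted or not, its first iteration already costs (4.1), whatever rule selects the forcing terms. For fixed $t$ this is $\exp(\Omega(\kappa^{1/6}))$. By Theorem 3.2, Algorithm JSRG solves the same problems to any fixed relative accuracy with a number of products polynomial in $\ln n$.

Next we show that the power of $n$ in Theorem 3.1 cannot be lowered by any transpose-free solver.

**Theorem 4.2.** *Let $1<p<\infty$ and let $n$ be sufficiently large, depending on $p$. Suppose that a randomized transpose-free solver achieves (3.1) with $t=1/(16\sqrt{p^*})$ and probability at least $2/3$, for all $b$ and all $V\in R^{n,n}$ with $\mathrm{cond}_p(V)\le289p^*$. Then it uses at least $n^{2/p^*}/33$ products in the worst case.*

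*Proof.* Let $N=\lfloor n^{2/p^*}/16\rfloor$. There are $E\in R^{n,N}$ and $T\in R^{N,n}$ such that
$$TE=I,\qquad\|E\|_{2\to p}\|T\|_{p\to2}\le8\sqrt{p^*}.\tag{4.2}$$
This is the classical fact that $\ell_p^n$ has a well complemented Euclidean subspace of this dimension (see Figiel et al. [14]). We verify the constant.

For $p\ge2$ take $E$ Gaussian. Chevet's inequality (see Gordon [16]) gives, for a Gaussian vector $g\in R^n$,
$$\mathbb E\|E\|_{2\to p}\le\sqrt N+\mathbb E\|g\|_p\le2\sqrt p\,n^{1/p}.$$
By Markov's inequality and Lemma 2.4, some $E$ has $\|E\|_{2\to p}\le4\sqrt p\,n^{1/p}$ and least singular value at least $\sqrt n/2$. Its pseudoinverse $T$ satisfies
$$\|T\|_{p\to2}\le2n^{-1/2}n^{1/2-1/p}=2n^{-1/p},$$
which proves (4.2). For $p<2$, construct the pair for $p^*$ and replace $(E,T)$ by $(T^\top,E^\top)$.

Given an orthogonal $U\in R^{N,N}$ and $b_0\in R^N$, put
$$V=I+E(U-I)T,\qquad b=Eb_0.$$
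Then $V^{-1}=I+E(U^\top-I)T$, so $\mathrm{cond}_p(V)\le(1+16\sqrt{p^*})^2\le289p^*$. A product with $V$ costs one product with $U$. Since $TV=UT$, condition (3.1) and (4.2) imply
$$\|UTs-b_0\|_2=\|T(Vs-b)\|_2\le\tfrac12\|b_0\|_2.$$
By Lemma 2.5, at least $N/2$ products are needed. □

The last result shows that randomization is essential in Theorem 3.1. Its proof is a resisting oracle argument in the manner of Nemirovsky, Yudin [25].

**Theorem 4.3.** *Let $n\ge4$. For every deterministic transpose-free solver that uses at most $\lfloor\sqrt n\rfloor-2$ products, there are $V\in R^{n,n}$ with $\mathrm{cond}_\infty(V)\le9$ and $b\ne0$ such that its output satisfies $\|Vs-b\|\ge\|b\|$.*

*Proof.* Let $N=\lfloor\sqrt n\rfloor$ and fix $N$ disjoint blocks of $N$ coordinates. We will choose $w_l$ supported in block $l$, with $\|w_l\|_1=1$, and put $v_l=\mathrm{sign}(w_l)$. Then $w_l^\top v_j$ equals $1$ for $l=j$ and $0$ otherwise. With cyclic indices, the matrices
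$$V=I+\sum_{l=1}^N(v_{l+1}-v_l)w_l^\top,\qquad V^{-1}=I+\sum_{l=1}^N(v_{l-1}-v_l)w_l^\top$$
are mutually inverse, and both have norm at most $3$.

Choose $w_1$ arbitrarily and let $b=v_1$. We may assume that the solver asks for products with $z^1,\ldots,z^{N-2}$ and then outputs $s=z^{N-1}$. When $z^j$ is presented, choose $w_{j+1}$ orthogonal to $z^1,\ldots,z^j$, which is possible because $j<N$. Answer with
$$z^j+\sum_{l\le j}(v_{l+1}-v_l)w_l^\top z^j.$$
Every $w_l$ with $l>j$ is orthogonal to $z^j$, so this answer equals $Vz^j$ for the final matrix.

Now $w_1^\top V=w_N^\top$ and $w_N^\top s=0$. Hence $\|b-Vs\|\ge w_1^\top(b-Vs)=1=\|b\|$. □

Theorems 3.1 and 4.2 determine the power of the dimension in every $\ell_p$ norm, but not the power of the condition number. Orthogonal matrices have $\mathrm{cond}_\infty\le n$, so Lemma 2.5 shows that for $p=\infty$ the factor $K^2$ cannot be replaced by $K^c$ with $c<1$. The best exponent in $[1,2]$ remains open. The matrices in Theorem 4.3 need not be P-matrices, and we do not know whether Theorem 3.2 has a deterministic counterpart.

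The comparison with GMRES is asymptotic and counts products in exact arithmetic. We have not optimized the constants or tested the algorithms numerically.
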